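\documentclass[a4paper,12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1.}\ }

\begin{document}
\title{Joint hypothesis testing for many varying coefficients in tail index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the varying coefficient model in tail index regression, Momoki and Yoshida (2022) stated a Gumbel limit for the maximum deviation of one estimated coefficient function and left joint testing open. We prove a Gumbel limit for the joint maximum deviation of any $r$ linear combinations of the $p$ coefficient functions. Both $r$ and $p$ may diverge, one formula gives the critical value in all regimes, and the covariates of the exceedances may be asymptotically collinear. The result covers local polynomial likelihood and least squares estimators. For least squares in a regular design with $k$ exceedances per window, the limit holds for all $p$ coefficients when $k\gg(p+\log n)^2(\log n)/p$. This order cannot be lowered, whatever the growth rate of $p$.
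\end{abstract}

\noindent{\it Extreme value theory, Gumbel limit, Joint hypothesis testing, Tail index regression, Varying coefficient model}

\section{Introduction}

Insurance losses, financial returns and many other variables have heavy right tails. They are commonly described by the Pareto-type model $1-F(y)=y^{-1/\gamma}\mathcal L(y)$, where $\mathcal L$ is slowly varying. The index $\gamma>0$ is estimated from the observations above a high threshold (Hill 1975).

Tail index regression lets $\gamma$ depend on covariates. Wang and Tsai (2009) used a log-linear form. Ma et al. (2019) let its coefficients vary with further covariates $T$:
\[
\log\gamma(X,T)^{-1}=X^\top\theta(T).
\]
It is then natural to ask whether some components of $\theta(\cdot)$ are zero or constant. Momoki and Yoshida (2022, Theorem 4) stated a Gumbel limit for the maximum deviation of a single component, with the dimension $p$ of $X$ fixed, by appeal to Fan and Zhang (2000). They posed a single test on all coefficients as an open problem.

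We solve this problem for hypotheses on $A\theta(\cdot)$, where $A$ is any matrix of rank $r$. Let $h$ be the bandwidth, let $L=\log(1/h)$, and let $k$ be the order of the number of exceedances in a window. The results are as follows.
\begin{enumerate}
\item The supremum of the local Wald statistic has a Gumbel limit, with one explicit normalization for all sequences $r$ and $p$ (Theorem \ref{t2}). The conditions concern leverages rather than eigenvalues. This matters because the Gram matrix of the exceedances typically degenerates (Yang 2025).
\item For least squares with $r=p$ in a regular design, the requirement is $k\gg L(p+L)^2/p$. It reads $k\gg L^3$ for fixed $p$, falls to $k\gg L^2$ when $p\asymp L$, and becomes $k\gg pL$ for larger $p$. At the boundary order the limit fails in every regime (Theorem \ref{t3}). For the likelihood estimator, $k\gg p(p+L)L^2$ suffices.
\item For $r=1$, the theorem shows that the studentization of Momoki and Yoshida (2022) must be changed when the covariates of the exceedances are not orthogonal (Section \ref{s41}).
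\end{enumerate}
Like theirs, our limit theorem is centered at the bias, and the tests require the bias to be negligible. We give an explicit condition for this, but we do not estimate the bias.

Among related studies of tails, de Haan and Zhou (2021) and Li and Peng (2026) treated a scalar index that varies in time, and Peng et al. (2026) tested parametric forms of the conditional index. Extremes of vector norms in fixed dimension were studied by Piterbarg (1994), Zhou and Wu (2010) and Chang et al. (2026). Li et al. (2024) and Wu (2026) gave Gaussian approximations for Euclidean norms of high-dimensional moving sums. We know of no earlier Gumbel limit for kernel Wald statistics that covers all growth rates of $r$ under a sharp condition.

Our proof uses a mixture of exponential tilts, as Fang et al. (2021) did for one quadratic form in fixed dimension. The combination of a change of measure with a local limit theorem follows Siegmund and Yakir (2000). Our local limit theorem rests on integration by parts, in the spirit of Chatterjee (2009) and Nourdin and Viens (2009).

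Section \ref{s2} defines the estimators, Section \ref{s3} states the limit theorems, and Section \ref{s4} gives tests and examples. The proofs are in the Appendix.

\section{Model and method}\label{s2}

\subsection{Varying coefficient model}

Let $(Y_i,X_i,T_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,T)\in(0,\infty)\times\R^p\times\R^q$. The first component of $X$ is $1$. The distribution and $p$ may depend on $n$, while $q$ is fixed. The conditional distribution function is continuous in $y$ and satisfies
\[
1-F(y\mid x,t)=y^{-1/\gamma(x,t)}\mathcal L(y;x,t),\qquad\log\gamma(x,t)^{-1}=x^\top\theta(t).
\]
Write $\gamma_i=\gamma(X_i,T_i)$. The thresholds are $\omega_i=\omega_n(X_i,T_i)$ for a nonrandom positive function $\omega_n$, which may be a constant. For an exceedance, that is, an index with $Y_i>\omega_i$, put $W_i=\log(Y_i/\omega_i)$. Sums over the data run over the exceedances only. Let $\mathcal D_n$ be the $\sigma$-field generated by all $X_i$, $T_i$ and $I(Y_i>\omega_i)$.

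We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Suprema in $t$ are over $[0,1]^q$.

\subsection{Local polynomial estimators}

Fix a degree $m\ge0$ and a kernel $K$. Let $U(u)$ be the vector of monomials in $u\in\R^q$ of degree at most $m$, starting with $1$. Put
\[
K_i(t)=K\Big(\frac{T_i-t}{h}\Big),\qquad X_i(t)=U\Big(\frac{T_i-t}{h}\Big)\otimes X_i .
\]
With $c_E$ denoting Euler's constant, consider the criteria
\begin{align*}
\text{(ML)}\quad&\sum_iK_i(t)\{\exp(X_i(t)^\top\beta)W_i-X_i(t)^\top\beta\},\\
\text{(LS)}\quad&\sum_iK_i(t)\{\log W_i+c_E+X_i(t)^\top\beta\}^2 .
\end{align*}
In either case, $\widehat\theta(t)$ consists of the first $p$ components of the minimizer. The ML estimator is that of Momoki and Yoshida (2022) for $m=0$ and that of Ma et al. (2019) for $m=1$. The LS estimator localizes the regression of Nicolau and Rodrigues (2024). Set $\varsigma^2=1$ for ML and $\varsigma^2=\pi^2/6$ for LS.

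We define $\bar\theta(t)$ in the same way from the conditional expectation of the criterion given $\mathcal D_n$. The difference $\bar\theta-\theta$ plays the role of the bias.

Let $A$ be a nonrandom $r\times p$ matrix of rank $r$, and let $(A,0)$ be $A$ padded with zero columns. Define
\begin{gather*}
G(t)=\sum_iK_i(t)X_i(t)X_i(t)^\top,\qquad l_i(t)=(A,0)G(t)^{-1}X_i(t)K_i(t),\\
V(t)=\sum_il_i(t)l_i(t)^\top .
\end{gather*}
For a function $\eta:[0,1]^q\to\R^r$, our statistic is
\[
M_n(\eta)=\varsigma^{-1}\sup_t\big|V(t)^{-1/2}\{A\widehat\theta(t)-\eta(t)\}\big| .
\]

\section{Asymptotic properties}\label{s3}

\subsection{Conditions}

Let $\mathcal N(t)$ be the set of exceedances with $|T_i-t|_\infty\le2h$, and let $k_n(t)$ be its size.

\begin{itemize}
\item[(C.1)] $K$ is a Lipschitz probability density supported in $[-1,1]^q$, and it is continuously differentiable outside a closed null set. Moreover, $n^{-1}\le h\le n^{-c}$ for some $c>0$.
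\item[(C.2)] There are positive definite matrices $\Sigma_n(t)$ such that, for every box $B\subset[-4,4]^q$,
\[
\sup_t\Big\|\sum_{i:\,T_i\in t+hB}\Sigma_n(t)^{-1/2}X_iX_i^\top\Sigma_n(t)^{-1/2}-\mathrm{vol}(B)I_p\Big\|\xrightarrow{P}0 .
\]
\item[(C.3)] For each $t$ there are a $\mathcal D_n$-measurable number $\delta_n(t)$ and a polynomial $\theta_t$ of degree at most $m$, with $\theta_t(t)=\theta(t)$, such that for all $i\in\mathcal N(t)$ and $y\ge\omega_i$,
\begin{gather*}
|X_i^\top\{\theta(T_i)-\theta_t(T_i)\}|\le\delta_n(t),\\
\Big|\log\frac{\mathcal L(y;X_i,T_i)}{\mathcal L(\omega_i;X_i,T_i)}\Big|\le\delta_n(t)\Big(\iota+\frac1{\gamma_i}\log\frac y{\omega_i}\Big).
\end{gather*}
Here $\iota=1$ for ML and $\iota=0$ for LS.
\item[(C.4)] Define the leverages
\[
\lambda_n=\sup_t\max_il_i(t)^\top V(t)^{-1}l_i(t),\qquad\bar\lambda_n(t)=\max_{i\in\mathcal N(t)}X_i^\top\Sigma_n(t)^{-1}X_i .
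\]
According to the estimator,
\begin{align*}
\text{(LS)}\quad&\lambda_nL(1+L/r)^2+L(r+L)\sup_t\delta_n(t)^2\xrightarrow{P}0,\\
\text{(ML)}\quad&L(p+L)\sup_t\bar\lambda_n(t)\{L+k_n(t)\delta_n(t)^2\}\xrightarrow{P}0 .
\end{align*}
\end{itemize}

Condition (C.1) includes the Epanechnikov kernel. Condition (C.2) says that the design is homogeneous within each window, so $T$ must range slightly beyond $[0,1]^q$. The matrices $\Sigma_n(t)$ may be ill-conditioned and may differ by powers of $n$ between windows.

Condition (C.3) measures the approximation errors. In the class of Hall (1982), where $\mathcal L=c_0(x,t)\{1+O(y^{-\beta_0})\}$ uniformly, the tail contributes $O(\max_i\omega_i^{-\beta_0})$ to $\delta_n(t)$ for ML. The same holds for LS if $\gamma$ is bounded and $y\,\partial_y\log\mathcal L=O(y^{-\beta_0})$. Condition (C.4) allows the bias to be much larger than the standard deviation. Section \ref{s42} verifies the conditions in examples.

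\subsection{Limit of the joint maximum deviation}

Let $S_K=\int KUU^\top$, and let $K^*$ be the first component of $S_K^{-1}UK$. For $m=0$ we have $K^*=K$. Put
\[
\nu=\int K^{*2},\qquad\mathcal K(u)=\frac1\nu\int K^*(w)K^*(w-u)\,dw,\qquad\Lambda=\frac1\nu\int\nabla K^*\nabla K^{*\top}.
\]
Let $\chi_r$ be the square root of a chi-square variable with $r$ degrees of freedom. Define $v_n$, $b_n$, $N_n$ and $d_n$ successively by
\begin{gather*}
\Pr(\chi_r>v_n)=h^q,\qquad b_n=v_n-\frac r{v_n},\\
N_n=\sqrt{\det\Lambda}\Big(\frac{b_n}{\sqrt{2\pi}\,h}\Big)^q,\qquad\Pr(\chi_r>d_n)=\frac1{N_n}.
\end{gather*}
Lemma \ref{l1} shows that $b_n\asymp\sqrt L$ for every sequence $r$. The first theorem is the probabilistic core of the paper.

\begin{theorem}\label{t1}
Assume (C.1). Let $\varepsilon\in\R^n$ have independent components with a fixed log-concave density of mean $0$ and variance $1$. Let $P(t)$, $t\in[0,1]^q$, be nonrandom orthogonal projections of $\R^n$ of rank $r=r_n\ge1$ with the following properties.
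\begin{itemize}
\item[(P.1)] For some points $T_1,\ldots,T_n$, we have $P_{ii}(t)=0$ whenever $|T_i-t|_\infty>h$.
\item[(P.2)] Uniformly over $s,t$ such that $u=(s-t)/h$ satisfies $|u|_\infty\le2$,
\[
\|P(t)P(s)P(t)-\mathcal K(u)^2P(t)\|\le o(1)|u|^2 .
\]
\end{itemize}
Put $\lambda=\sup_t\max_iP_{ii}(t)$. If $\Upsilon_n:=\lambda L(1+L/r)^2\to0$, then for every $x\in\R$,
\[
\Pr\Big(b_n\big\{\sup_t|P(t)\varepsilon|-d_n\big\}\le x\Big)\to\exp(-e^{-x}).
\]
\end{theorem}

Our main result is the following.

\begin{theorem}\label{t2}
Assume (C.1)--(C.4). For either estimator and every $x\in\R$,
\[
\Pr\big(b_n\{M_n(A\bar\theta)-d_n\}\le x\big)\to\exp(-e^{-x}).
\]
The same holds with $\theta$ in place of $\bar\theta$ if, in addition,
\begin{equation}
L\sup_tk_n(t)\delta_n(t)^2\xrightarrow{P}0.\label{bias}
\end{equation}
\end{theorem}

For $r=1$, $m=0$ and fixed $p$, the ML case is the counterpart of Theorem 4 of Momoki and Yoshida (2022). The next theorem shows that, for LS, convergence to zero in the leverage condition cannot be replaced by boundedness. We make no such claim for the ML condition.

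\begin{theorem}\label{t3}
Assume (C.1). Let $p=p_n$ and $k\asymp L(p+L)^2/p$ be any sequences with $k=o(nh^q)$. Let $T$ be uniform on $[-1,2]^q$, let the nonconstant components of $X$ be symmetric random signs, and let $\Pr(Y>y)=1/y$ for $y\ge1$, all independently. Take $\omega_n=nh^q/k$, $A=I_p$ and the LS estimator with $m=0$.

Then (C.2) and (C.3) hold with $\delta_n\equiv0$, and $\lambda_nL(1+L/r)^2=O_P(1)$. However, there is $c>0$ such that for every $x$,
\[
\limsup_{n\to\infty}\Pr\big(b_n\{M_n(\theta)-d_n\}\le x\big)\le\exp\{-(1+c)e^{-x}\}.
\]
\end{theorem}

\section{Testing for structure of the coefficient functions}\label{s4}

\subsection{Testing method}\label{s41}

Let $\mathcal H$ be a class of functions, and consider $\mathrm H_0:A\theta(\cdot)\in\mathcal H$. The class $\{0\}$ gives a joint sparsity test, and the class of constants gives a joint constancy test. At level $\alpha$, we reject $\mathrm H_0$ when
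\[
\inf_{\eta\in\mathcal H}M_n(\eta)>c_n:=d_n-b_n^{-1}\log\{-\log(1-\alpha)\}.
\]

\begin{corollary}\label{c1}
Assume (C.1)--(C.4) and \eqref{bias}.
\begin{enumerate}
\item[(i)] The confidence region $\{\eta:M_n(\eta)\le c_n\}$ contains $A\theta$ with probability tending to $1-\alpha$. The test has asymptotic size at most $\alpha$, and exactly $\alpha$ if $\mathcal H=\{\eta\}$.
\item[(ii)] For $\mathcal H=\{\eta\}$, the power tends to one if, for some $c>0$ and with probability tending to one,
\[
\varsigma^{-2}\sup_t|V(t)^{-1/2}\{A\theta(t)-\eta(t)\}|^2\ge(1+c)(d_n^2-r).
\]
Here $d_n^2-r\asymp L+\sqrt{rL}$.
\end{enumerate}
\end{corollary}

We now compare this with the test of Momoki and Yoshida (2022). For one coefficient $\theta_j$ and $m=0$, the proof of Theorem \ref{t2} gives $V(t)=\{\nu+o_P(1)\}[\Sigma_n(t)^{-1}]_{jj}$ uniformly. Their statistic uses instead a kernel estimate of $\nu/[\Sigma_n(t)]_{jj}$. Suppose that
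\[
\liminf_n\inf_t\,[\Sigma_n(t)]_{jj}[\Sigma_n(t)^{-1}]_{jj}>1,
\]
so that $X_j$ is not orthogonal to the other covariates among the exceedances. Under the assumptions of Corollary \ref{c1} and a true simple null hypothesis, their standardized maximum then exceeds $(1+c)\sqrt{2qL}$ with probability tending to one, for some $c>0$. A critical value of the form $\{1+o(1)\}\sqrt{2qL}$ therefore gives a size tending to one.

\subsection{Examples}\label{s42}

\begin{proposition}\label{p1}
Assume (C.1). Suppose that, for $t$ in a neighborhood of $[0,1]^q$,
\[
\Pr\{X\in dx,\ T\in dt,\ Y>\omega_n(X,T)\}=g_n(x,t)\,\mu_n(dx)\,dt
\]
for a measure $\mu_n$ and a positive function $g_n$. Suppose that $g_n(x,s)/g_n(x,t)\to1$ uniformly over $x\in\operatorname{supp}\mu_n$ and $|s-t|_\infty\le6h$. Put
\[
\Sigma_n(t)=nh^q\int xx^\top g_n(x,t)\,\mu_n(dx),\qquad\lambda_n^*(t)=\sup_{x\in\operatorname{supp}\mu_n}x^\top\Sigma_n(t)^{-1}x .
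\]
If $L\sup_t\lambda_n^*(t)\to0$, then (C.2) holds. Moreover, with probability tending to one, $\bar\lambda_n(t)\le\lambda_n^*(t)$ and $k_n(t)\le C[\Sigma_n(t)]_{11}$ for all $t$, and $\lambda_n\le C\sup_t\lambda_n^*(t)$.
\end{proposition}

\paragraph{A common threshold.} Let the distribution be fixed. Suppose that the nonconstant components of $X$ range over a convex body, and that together with $T$ they have a positive continuous density for $t$ near $[0,1]^q$. Let $\theta\in C^{m+1}$, and let $\mathcal L=c_0(x,t)\{1+O(y^{-\beta_0})\}$ uniformly, with $c_0$ positive and continuous. Take $h=n^{-w_1}$ and $\omega_n=n^{w_2}$ with $w_1,w_2>0$, and put $a(t)=\min_x1/\gamma(x,t)$.

The ratio condition of Proposition \ref{p1} holds because $h\log\omega_n\to0$. Shrink the convex body by the factor $1/\log\omega_n$ toward a minimizer of $1/\gamma(\cdot,t)$. On the resulting set $g_n\ge c\,\omega_n^{-a(t)}$, and hence
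\[
c(\log\omega_n)^{-p-1}I_p\preceq\{nh^q\omega_n^{-a(t)}\}^{-1}\Sigma_n(t)\preceq CI_p .
\]
Also $\delta_n(t)\le C(h^{m+1}+\omega_n^{-\beta_0})$. Thus (C.2)--(C.4) hold for ML as soon as $qw_1+w_2\max_ta(t)<1$, which only asks for polynomially many exceedances in each window. Condition \eqref{bias} holds if, in addition,
\[
1-qw_1-w_2\min_ta(t)<2\min\{(m+1)w_1,\beta_0w_2\}.
\]

\paragraph{Many covariates.} In the setting of Proposition \ref{p1}, call the design regular if $|X|_\infty\le C$, $\Sigma_n(t)\succeq ckI_p$ and $[\Sigma_n(t)]_{11}\le Ck$. Then $\lambda_n^*(t)\le Cp/k$. Take $A=I_p$ and put $\delta=\sup_t\delta_n(t)$. Conditions (C.2) and (C.4) follow from
\begin{align*}
\text{(LS)}\quad&k\gg L(p+L)^2/p,&&L(p+L)\delta^2\to0,\\
\text{(ML)}\quad&k\gg p(p+L)L^2,&&Lp(p+L)\delta^2\to0 .
\end{align*}
Up to logarithmic factors, LS allows $p$ of order $k$. The ML estimator allows $p$ of order $\sqrt k$ and has the smaller variance.

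\section*{Appendix}

The constants $c,C$ do not depend on $n$, $r$, $p$, $s$ or $t$. The symbol $\circ$ denotes the componentwise product. By (C.1), $L\asymp\log n$.

\subsection*{A.1 Two preliminary lemmas}

Fix $x\in\R$ and put
\begin{gather*}
v=d_n+x/b_n,\qquad\tau^2=v^2-r,\qquad b=\tau^2/v,\qquad\sigma^2=\tau^2/r,\\
\sigma_0^2=1-r/(2v^2),\qquad p_0=\Pr(\chi_r>v).
\end{gather*}
By considering subsequences, we may assume that $\sigma_0^2\in[1/2,1]$ converges. Let $\ell(y)$ be the average of $\exp(ya_1-\tau^2/2)$ over the sphere $\{a\in\R^r:|a|=\tau\}$. Define
\[
g(y)=I(y>0)\,\ell(v)\big/\ell\big(\sqrt{v^2+2vy/b}\big).
\]

\begin{lemma}\label{l1}
We have $b\sim b_n\asymp\sqrt L$, $v^2\asymp r+L$, $p_0\sim e^{-x}/N_n$ and $1/\ell(v)\sim\sqrt{2\pi}\sigma_0bp_0$. On $(0,\infty)$, $g$ is decreasing, $g(y)\to e^{-y}$ and $g(y)\le Ce^{-\sqrt y/2}$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $\chi_r$. Stirling's formula gives $f(\sqrt r)\asymp1$. The function $-(\log f)'(y)=y-(r-1)/y$ is increasing. For $y\ge\sqrt r$ it is $2$-Lipschitz and lies between $y-\sqrt r$ and $2(y-\sqrt r)+1$. Integration gives $b_n\asymp v_n-\sqrt r\asymp\sqrt L$.

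Since $N_nh^q\asymp L^{q/2}$ and the hazard rate beyond $v_n$ is at least $b_n$, we have $0\le d_n-v_n=o(1)$. Hence $b\sim b_n$ and $v^2\asymp r+L$. Moreover, $f(v+y/b)/f(v)\to e^{-y}$ locally uniformly, and this ratio is at most $e^{-y}$ for $y\ge0$. Thus $p_0\sim f(v)/b$. Comparison with the case $x=0$ gives $p_0\sim e^{-x}/N_n$.

Let $f_\tau$ be the density of $|Z+a|$, where $Z\sim N(0,I_r)$ and $|a|=\tau$. Then $\ell=f_\tau/f$. The noncentral chi-square variable $|Z+a|^2$ has mean $v^2$ and variance $4v^2\sigma_0^2$, and it is asymptotically normal because $\tau\to\infty$. Hence $(|Z+a|-v)/\sigma_0$ converges to $N(0,1)$. Its distribution function is log-concave (Pr\'ekopa 1973). When concave functions converge to a smooth limit, their derivatives converge locally uniformly. It follows that $\sqrt{2\pi}\sigma_0f_\tau(v+o(1))\to1$.

This gives the formula for $\ell(v)$, and also $\ell(v+y/b)/\ell(v)\to e^y$. Since $\ell$ is increasing and log-convex, this ratio is at least $e^{y/2}$ for all $y\ge1$ and large $n$. Finally, $\sqrt{v^2+2vy/b}=v+y'/b$, where $y=y'+y'^2/(2\tau^2)$. Thus $y'\to y$ and $y'\ge\sqrt y-1$, which proves the claims on $g$.
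\end{proof}

For the next lemma, let $\xi_1,\ldots,\xi_n$ be independent centered variables with log-concave densities and variances $s_i^2$, where $\max_i|s_i^2-1|\to0$. Consider centered quadratic polynomials $G=c^\top\xi+\xi^\top B\xi-E\xi^\top B\xi$ with $B$ symmetric. Put $\alpha_i^2=c_i^2+\sum_jB_{ij}^2$ and
\[
\langle G,G'\rangle=c^\top c'+2\tr(BB'),\qquad\mathrm d(G)^2=\sum_i\alpha_i^4+\|B\|^2+\sum_iB_{ii}^2 .
\]
The $\xi_i$ have bounded moments of every order. Hence $E|G|^l\le C_l\langle G,G\rangle^{l/2}$ for all $l\ge2$ (Whittle 1960).

\begin{lemma}\label{l2}
Let $F,G_1,\ldots,G_J$ be such polynomials, with $J$ fixed, $\langle G_j,G_j\rangle=O(1)$, $\langle F,F\rangle=\sigma_0^2+o(1)$ and $\mathrm d(F)=O(1/b)$.
\begin{enumerate}
\item[(i)] For any real sequence $\rho_n$, we have $bE[(1+G_1^{2q})g(b(F+\rho_n))]=O(1)$.
\item[(ii)] Suppose also that $\rho_n\to0$, $\mathrm d(G_j)\to0$, $\langle F,G_j\rangle\to0$ and $(\langle G_j,G_l\rangle)_{j,l}\to\Xi$. Then, for bounded $\varphi$ with bounded continuous gradient,
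\[
\sqrt{2\pi}\sigma_0bE[\varphi(G_1,\ldots,G_J)g(b(F+\rho_n))]\to E\varphi(N(0,\Xi)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1} Let $f_i$ be the density of $\xi_i$, and put $w_i=f_i(\xi_i)^{-1}\int_{\xi_i}^\infty yf_i(y)\,dy$. Fubini's theorem gives $E[\xi_i\Phi]=E[w_i\partial_i\Phi]$ for locally Lipschitz $\Phi$ with polynomially bounded gradient. In particular, $Ew_i=s_i^2$.

A standardized log-concave density is at least $1/8$ at zero (Lov\'asz and Vempala 2007, Lemma 5.5), and its hazard rate increases. The hazard rate is therefore bounded below on the positive half-line, and the same holds for $-\xi_i$. This gives $0\le w_i\le C(1+|\xi_i|)$.

With $y=c+B\xi$, we obtain
\begin{equation}
E[G\Phi]=E\Big[\Phi\sum_iB_{ii}(w_i-s_i^2)\Big]+E\Big[\sum_iw_iy_i\,\partial_i\Phi\Big].\label{stein}
\end{equation}
The first sum has $L^2$ norm at most $C\mathrm d(G)$.

\step{2} Let $\langle G,G\rangle$ and $\langle G',G'\rangle$ be bounded. Put $y'=\nabla G'=c'+2B'\xi$ and $\Gamma=\Gamma(G,G')=\sum_iw_iy_iy_i'$. Every $L^l$ norm of $y_i$ is $O(\alpha_i)$, so $\Gamma$ has bounded moments. We claim that
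\begin{equation}
\begin{gathered}
E\Gamma=\langle G,G'\rangle+o(1)+O(\mathrm d(G)+\mathrm d(G')),\\
\var\Gamma\le C\{\mathrm d(G)^2+\mathrm d(G')^2\}.
\end{gathered}\label{gam}
\end{equation}
The first claim follows by summing
\[
E[w_iy_iy_i']=s_i^2\Big(c_ic_i'+2\sum_js_j^2B_{ij}B'_{ij}\Big)+O(|B_{ii}|\alpha_i'+|B'_{ii}|\alpha_i).
\]
For the second, fix $j$, and let a superscript $0$ mean that $\xi_j$ is set to zero. Then
\[
\Gamma-\sum_{i\ne j}w_iy_i^0y_i'^0=w_jy_jy_j'+\xi_jR_j+2\xi_j^2\sum_{i\ne j}w_iB_{ij}B'_{ij},
\]
where $R_j=\sum_{i\ne j}w_i(B_{ij}y_i'^0+2B'_{ij}y_i^0)$ is independent of $\xi_j$. The first and third terms are $O(\alpha_j\alpha_j')$ in $L^2$. So is the difference between $R_j$ and the $j$th component of $B(w\circ y')+2B'(w\circ y)$. The Efron--Stein inequality now gives
\[
\var\Gamma\le C\Big(\sum_j\alpha_j^2\alpha_j'^2+\|B\|^2+\|B'\|^2\Big),
\]
which proves \eqref{gam}.

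If $\mathrm d(G)\to0$, take $\Phi=e^{\mathrm izG}$ in \eqref{stein}. The characteristic function $\phi$ of $G$ then satisfies $\phi'(z)=-z\langle G,G\rangle\phi(z)+o(1)$ locally uniformly. We apply this to linear combinations. Under the assumptions of (ii), it shows that $F/\sigma_0$ and $(G_j)_j$ converge jointly to independent $N(0,1)$ and $N(0,\Xi)$ variables.

\step{3} Let $\mathcal I$ be a bounded interval and put $I_n=I\{b(F+\rho_n)\in\mathcal I\}$. Let $H(F)$ increase linearly from $0$ to $1$ on the set where $I_n=1$ and be constant on either side. Let $\varphi$ be as in (ii), or let $\varphi=1+G_1^{2q}$. Taking $G=F$ and $\Phi=\varphi H(F)$ in \eqref{stein} gives
\[
\frac b{|\mathcal I|}E[\Gamma(F,F)\varphi I_n]=E[F\varphi H(F)]-\sum_jE[\Gamma(F,G_j)\partial_j\varphi\,H(F)]+o(1).
\]
By \eqref{gam} and $\mathrm d(F)=O(1/b)$, replacing $\Gamma(F,F)$ by its mean changes the left side by at most $C|\mathcal I|^{-1}(E[\varphi^2I_n])^{1/2}$. Therefore $bE[(1+G_1^{2q})I_n]\le C$ uniformly over intervals of length one. The bound on $g$ in Lemma \ref{l1} gives (i).

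In particular $EI_n\to0$, so the replacement error in case (ii) is $o(1)$. In that case $\Gamma(F,G_j)\to0$ in $L^2$. By Step 2,
\[
E[F\varphi H(F)]=\frac{\sigma_0}{\sqrt{2\pi}}E\varphi(N(0,\Xi))+o(1).
\]
Hence $\sqrt{2\pi}\sigma_0bE[\varphi I_n]\to|\mathcal I|E\varphi(N(0,\Xi))$. We obtain (ii) by approximating the monotone function $g$ by step functions and using the uniform bound above for its tail.
\end{proof}

\subsection*{A.2 Change of measure}

In this subsection we are in the setting of Theorem \ref{t1}, but we assume only $\Upsilon_n=O(1)$. By Lemma \ref{l1},
\begin{equation}
(\sigma^4+\sigma^6)r\lambda\asymp\Upsilon_n,\qquad(1+\sigma^4)\lambda L\le C\Upsilon_n.\label{ups}
\end{equation}
Since $K^*$ is nonzero, Lipschitz and compactly supported, $\Lambda$ is positive definite. Also $1-\mathcal K(u)^2\sim u^\top\Lambda u$ as $u\to0$, and $1-\mathcal K(u)^2\asymp|u|^2$ for $|u|_\infty\le2$.

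Let $D=P(s)-P(t)$, where $u=(s-t)/h$ and $|u|_\infty\le2$. For $a$ in the range of $P(t)$, (P.2) gives
\begin{equation}
\begin{gathered}
|Da|^2=-a^\top Da=|a|^2\{1-\mathcal K(u)^2\}\{1+o(1)\},\\
\|D\|_F^2=2r\{1-\mathcal K(u)^2\}\{1+o(1)\},\qquad\|D\|\le C|u| .
\end{gathered}\label{D}
\end{equation}
The $i$th row of a projection has squared length $P_{ii}$. Hence the rows $D_i$ satisfy $|D_i|\le2\sqrt\lambda$ and $|D_{ii}|\le2\sqrt\lambda|D_i|$.

Put $Q(t)=|P(t)\varepsilon|^2$ and $S(t)=b\{Q(t)-v^2\}/(2v)$. Let $\Pi_t$ be the uniform distribution on the sphere of radius $\tau$ in the range of $P(t)$. Let $\psi$ be the cumulant generating function of $\varepsilon_1$, and let $\kappa_j$ be its cumulants. For small $|a|_\infty$, let $E_a$ denote expectation under the tilted law with relative density $\exp\{a^\top\varepsilon-\sum_i\psi(a_i)\}$, and put
\[
\Delta(a)=\sum_i\{\psi(a_i)-a_i^2/2\}.
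\]

Given $\varepsilon$, draw vectors $a(t)$ independently, with $\Pi_t$-density $e^{a^\top\varepsilon-\tau^2/2}/\ell(|P(t)\varepsilon|)$. Only countably many $t$ will be used. Choose sets $\mathcal A_t\subset\{a:|a|_\infty\le\eta_n\}$, where $\eta_n\to0$, and put
\[
\mathcal B_t=\{S(t)>0,\ a(t)\in\mathcal A_t\}.
\]
For every $\Phi=\Phi(\varepsilon)\ge0$, Fubini's theorem gives
\begin{equation}
E[\Phi;\mathcal B_t]=\frac1{\ell(v)}\int_{\mathcal A_t}e^{\Delta(a)}E_a[\Phi\,g(S(t))]\,\Pi_t(da).\label{tilt}
\end{equation}

For fixed $\zeta>0$, let $\mathcal G$ be the grid in $[0,1]^q$ with spacing $1/\lceil b/(\zeta h)\rceil$. For $t\in\mathcal G$, let
\[
\mathcal C_t=\mathcal B_t\cap\{S(s)\le S(t)\text{ for all }s\in\mathcal G\text{ with }|s-t|_\infty\le2h\}.
\]

\begin{lemma}\label{l3}
Suppose that $\sup_t\int_{\mathcal A_t}e^{2\Delta}d\Pi_t=O(1)$. Put $I_t=\int_{\mathcal A_t}e^\Delta d\Pi_t$, and let $\bar I$ be the average of $I_t$ over $\mathcal G$.
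\begin{enumerate}
\item[(i)] If $z=b(s-t)/h$ satisfies $|z|\le1$, then $E[|S(s)-S(t)|^{2q};\mathcal B_t]\le Cp_0|z|^{2q}$.
\item[(ii)] There are constants $\Theta_\zeta$, tending to $1$ as $\zeta\to0$, such that
\[
\Pr(\text{no }\mathcal C_t\text{ occurs})=\exp(-\Theta_\zeta\bar Ie^{-x})+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1} We first bound some polynomials of $a\sim\Pi_t$. Write $P=P(t)$, and let $\|\cdot\|_l$ be the norm of $L^l(\Pi_t)$ for any fixed $l$. Let $y=PZ$ with $Z\sim N(0,I_n)$. The length and direction of $y$ are independent, and all moments of a Gaussian polynomial of fixed degree are comparable. Hence a homogeneous polynomial $\phi$ of degree $j$ satisfies
\begin{equation}
\|\phi(a)\|_l\asymp\sigma^j\{E\phi(y)^2\}^{1/2}.\label{hom}
\end{equation}
We have $\var y_i=P_{ii}$, $\sum_iP_{ii}^2\le r\lambda$ and $\var(Dy)_i\le|D_i|^2$. With $J_j=\sum_ia_i^j$, it follows from \eqref{ups} and \eqref{D} that
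\begin{equation}
\begin{gathered}
\|J_3\|_l^2+\|J_4\|_l+\sigma^2\|J_4\|_l\le C\Upsilon_n,\qquad\|J_6\|_1\le C\lambda,\\
\Big\|\sum_iP_{ii}a_i\Big\|_l\le C\tau\sqrt\lambda,\qquad\Big\|\sum_iD_{ii}a_i\Big\|_l\le C\tau\sqrt\lambda\,|u|,\\
\Big\|\sum_ia_i^2(Da)_i\Big\|_l\le C|u|,\qquad\Big\|\sum_i(Da)_i^4\Big\|_1\le C|u|^2 .
\end{gathered}\label{mom}
\end{equation}
For the two cubics, which have mean zero, we used the Gaussian Poincar\'e inequality. Their gradients $3y\circ y$ and $2y\circ Dy+D(y\circ y)$ have mean squared lengths at most $Cr\lambda$ and $Cr\lambda|u|^2$. The other bounds are direct.

\step{2} Let $a\in\mathcal A_t$. Under $E_a$ we have $\varepsilon=\mu+\xi$, with $\xi$ as in Lemma \ref{l2}, and
\[
\mu=a+e,\qquad e_i=\kappa_3a_i^2/2+O(|a_i|^3),\qquad s_i^2=1+\kappa_3a_i+O(a_i^2).
\]
In particular, $|e|^2\le CJ_4$ and $|e|\le C\eta_n\tau$. For $s\ne t$ and $z=bu$, write
\begin{equation}
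S(t)=b(F+\rho_t),\qquad S(s)-S(t)=\frac{b\,a^\top Da}{2v}+|z|(G_s+\rho_s).\label{dec}
\end{equation}
Here $F$ and $G_s$ are the centered quadratic polynomials in $\xi$ with
\[
(c,B)=\Big(\frac{P\mu}v,\frac P{2v}\Big)\quad\text{and}\quad(c,B)=\Big(\frac{D\mu}{v|u|},\frac D{2v|u|}\Big),
\]
respectively. Since $\tr D=0$, the remainders satisfy
\begin{align*}
2v\rho_t&=2a^\top e+|Pe|^2+\sum_iP_{ii}(s_i^2-1)\\
&=\kappa_3J_3+\kappa_3\sum_iP_{ii}a_i+O\big(J_4+\sqrt{r\lambda J_4}\big),\\
2v|u|\rho_s&=2e^\top Da+e^\top De+\sum_iD_{ii}(s_i^2-1)\\
&=\kappa_3\sum_i\{a_i^2(Da)_i+D_{ii}a_i\}+|u|\,O\big(\eta_n\tau\sqrt{J_4}+J_4+\sqrt{r\lambda J_4}\big).
\end{align*}
By \eqref{mom}, $\rho_t$ and $\rho_s$, restricted to $\mathcal A_t$, tend to zero in every $L^l(\Pi_t)$, uniformly in $s$ and $t$.

For $F$ we have $\alpha_i^2\le\lambda(|\mu|^2+1)/v^2\le C\lambda$. Hence $\mathrm d(F)^2\le C(\lambda+v^{-2})\le C/b^2$. Moreover,
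\[
\langle F,F\rangle=\frac{|P\mu|^2}{v^2}+\frac r{2v^2}=\sigma_0^2+o(1),\qquad\langle G_s,G_s\rangle\le C .
\]
These bounds are uniform in $a\in\mathcal A_t$, so Lemma \ref{l2}(i) applies uniformly. By \eqref{D}, the term $ba^\top Da/(2v)$ in \eqref{dec} lies between $-C|z|^2$ and $-c|z|^2$.

We insert these facts into \eqref{tilt}, and use Lemma \ref{l1} and the Cauchy--Schwarz inequality in $a$. This proves (i) and $\Pr(\mathcal B_t)\le Cp_0$. Since $S(s)\ge S(t)$ implies $|G_s+\rho_s|\ge c|z|$, it also proves
\begin{equation}
\Pr\{\mathcal B_t,\ S(s)\ge S(t)\}\le Cp_0|z|^{-2q}\qquad(0<|s-t|_\infty\le2h).\label{far}
\end{equation}

\step{3} Consider finitely many points $s=t+hz/b$, where each $z$ has a nonzero limit. Then $|u|\asymp1/b$. By \eqref{D},
\[
\langle F,G_s\rangle=\frac{a^\top Da+\tr(PD)/2}{v^2|u|}+o(1)=O(|u|)+o(1)\to0 .
\]
The matrix of $G_s$ satisfies $\|B\|\le C/v$, $\|B\|_F\le C$ and $\sum_iB_{ii}^2\le C\lambda$. Its vector satisfies
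\[
\sum_ic_i^4\le\frac C{v^4|u|^4}\Big\{\sum_i(Da)_i^4+J_4^2|u|^4\Big\}.
\]
By \eqref{mom} and $b\le v$, it follows that $\mathrm d(G_s)\to0$ in $\Pi_t$-measure on $\mathcal A_t$.

Let $s'=t+hz'/b$ be another such point, or let $s'=t$, and put $D'=P(s)-P(s')$. The polynomial $|z|G_s-|z'|G_{s'}$ has squared norm
\[
\frac{b^2}{v^2}\Big(|D'\mu|^2+\frac12\|D'\|_F^2\Big)=(z-z')^\top\Lambda(z-z')+o(1).
\]
Here we used \eqref{D} at $s'$, together with $|\mu-P(s')a|=o(\tau)$ and $\tau^2+r=v^2$.

Thus Lemma \ref{l2}(ii) applies along any sequence $a\in\mathcal A_t$ that avoids sets of vanishing $\Pi_t$-measure. Under the measure $\sqrt{2\pi}\sigma_0bE_a[\,\cdot\;g(S(t))]$, the increments $S(s)-S(t)$ converge jointly to
\[
z^\top\Lambda^{1/2}Z'-\tfrac12z^\top\Lambda z=\tfrac12\big(|Z'|^2-|Z'-\Lambda^{1/2}z|^2\big),\qquad Z'\sim N(0,I_q).
\]
The exceptional sets contribute $o(p_0)$ to \eqref{tilt}, by Lemma \ref{l2}(i) and the bound on $\int e^{2\Delta}d\Pi_t$.

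The limit is nonpositive for all $z\in\zeta\mathbb Z^q$ exactly when $Z'$ lies in the Voronoi cell of the origin for the lattice $\zeta\Lambda^{1/2}\mathbb Z^q$. The cell has volume $\zeta^q\sqrt{\det\Lambda}$. Its probability is therefore
\[
\vartheta_\zeta=\Theta_\zeta\zeta^q(2\pi)^{-q/2}\sqrt{\det\Lambda},\qquad\text{where }\Theta_\zeta\to1\text{ as }\zeta\to0 .
\]
The bound \eqref{far} is summable over the lattice, so distant grid points are negligible. Hence $\Pr(\mathcal C_t)=\{\vartheta_\zeta I_t+o(1)\}p_0$, uniformly over $t\in\mathcal G$ at distance at least $2h$ from the boundary. The other points form a fraction $O(h)$ of $\mathcal G$. Since $\#\mathcal G\sim\{b/(\zeta h)\}^q$, Lemma \ref{l1} gives
\[
\sum_{t\in\mathcal G}\Pr(\mathcal C_t)=\Theta_\zeta\bar Ie^{-x}+o(1).
\]

\step{4} By (P.1), $\mathcal C_t$ is independent of the family $\{\mathcal C_s:|s-t|_\infty>6h\}$. If $0<|s-t|_\infty\le2h$, then $\mathcal C_s\cap\mathcal C_t$ forces $\varepsilon^\top D\varepsilon=0$, which has probability zero. If $|s-t|_\infty>2h$, then $\mathcal B_s$ and $\mathcal B_t$ are independent, so $\Pr(\mathcal C_s\cap\mathcal C_t)\le Cp_0^2$.

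By Theorem 1 of Arratia et al. (1989), the probability that no $\mathcal C_t$ occurs differs from $\exp\{-\sum_t\Pr(\mathcal C_t)\}$ by at most
\[
\sum_{|s-t|_\infty\le6h}\big\{\Pr(\mathcal C_s)\Pr(\mathcal C_t)+I(s\ne t)\Pr(\mathcal C_s\cap\mathcal C_t)\big\}=O(\#\mathcal G\,b^qp_0^2)=O(h^q).
\]
This proves (ii).
\end{proof}

\subsection*{A.3 Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\mathcal A_t=\{|a|_\infty\le\eta_n\}$, where $\eta_n=C_1\sqrt{\lambda L}\to0$ and $C_1$ is large.

\step{1} Let $\Omega_n$ be the event $\sup_t|P(t)\varepsilon|_\infty\le C\sqrt{\lambda L}$. The $\varepsilon_i$ are subexponential, and the rows of $P(t)$ have length at most $\sqrt\lambda$. Bernstein's inequality gives the required bound on a grid of mesh $n^{-3}$. By \eqref{D} and $\lambda\ge1/n$, it extends to all $t$ when $|\varepsilon|\le n$. Thus $\Pr(\Omega_n)\to1$.

Suppose that $S(t)>0$, so that $|P(t)\varepsilon|>\tau$. By rotational symmetry,
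\[
a(t)=c_1P(t)\varepsilon+c_2\tau w,\qquad|c_1|,|c_2|\le1,
\]
where $w$ is uniform on the unit vectors in the range of $P(t)$ that are orthogonal to $P(t)\varepsilon$. The second term is absent if $r=1$. We always have $|w|_\infty\le\sqrt\lambda$. By concentration on the sphere, $|w|_\infty\le C\sqrt{\lambda L/r}$ with probability at least $1-1/n$. Since $\tau^2\min(1,L/r)\le CL$, we obtain
\begin{equation}
\Pr(\mathcal B_t\mid\varepsilon)\ge1-1/n\quad\text{on }\Omega_n\cap\{S(t)>0\}.\label{post}
\end{equation}
The same bounds give $\Pi_t(\mathcal A_t)\ge1-1/n$.

\step{2} We show that $\int_{\mathcal A_t}(e^\Delta-1)^2d\Pi_t\to0$ uniformly. For $r=1$, this follows from $|\Delta|\le C\tau^3\sqrt\lambda\le C\Upsilon_n^{1/2}$.

For $r\ge2$, $\Pi_t$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le4\sigma^2E|\nabla f|^2$ (Mueller and Weissler 1982). This implies $\var f\le2\sigma^2E|\nabla f|^2$ and Gaussian concentration of Lipschitz functions at scale $\sigma$. By Bobkov and G\"otze (1999), it also implies
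\[
Ee^{f-Ef}\le E\exp(2\sigma^2|\nabla f|^2).
\]
Let $\phi(y)=\psi(y)-y^2/2$ on $[-\eta_n,\eta_n]$, and continue $\phi$ along its tangents outside this interval. Then $\phi'$ is $C\eta_n$-Lipschitz, $|\phi'(y)|\le Cy^2$ and $|\phi(y)+\phi(-y)|\le Cy^4$. Put $\widetilde\Delta=\sum_i\phi(a_i)$, which equals $\Delta$ on $\mathcal A_t$, and put $R=\{\sum_i\phi'(a_i)^2\}^{1/2}$.

By symmetry and \eqref{mom}, $|E\widetilde\Delta|\le CEJ_4\to0$. Also $\var\widetilde\Delta\le2\sigma^2ER^2\le C\sigma^2EJ_4\to0$. Furthermore,
\[
Ee^{4(\widetilde\Delta-E\widetilde\Delta)}\le Ee^{32\sigma^2R^2}\le e^{64\sigma^2ER^2}\,Ee^{64\sigma^2(R-ER)^2}=O(1).
\]
The last bound holds because $R$ is $C\eta_n$-Lipschitz and $\sigma^4\eta_n^2\to0$ by \eqref{ups}. Hence $e^{\widetilde\Delta}\to1$ in $L^2(\Pi_t)$. Lemma \ref{l3} therefore applies, with $\bar I\to1$.

\step{3} Applying \eqref{post} at the maximizer of $S$ over $\mathcal G$, we deduce from Lemma \ref{l3}(ii) that
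\[
\Pr\big(\max_{\mathcal G}S\le0\big)\to\exp(-\Theta_\zeta e^{-x}).
\]
Let $\mathcal G_l$ be the $l$th dyadic refinement of $\mathcal G$. For $t\in\mathcal G_l$, let $t^-$ be a nearest point of $\mathcal G_{l-1}$. Fix $y>0$ and put $y_l=y(2^{1/4}-1)2^{-l/4}$, so that $\sum_{l\ge1}y_l=y$.

Suppose that $\max_{\mathcal G}S\le0$ and $\sup S>y$. By continuity, there is a first $l$ with $\max_{\mathcal G_l}S>y_1+\cdots+y_l$. The maximizer $t$ satisfies $S(t)>0$ and $S(t)-S(t^-)>y_l$. For $\zeta\le q^{-1/2}$, \eqref{post} and Lemma \ref{l3}(i) show that this happens on $\Omega_n$ with probability at most
\[
C\sum_{l\ge1}2^{lq}\zeta^{-q}(\zeta2^{-l}/y_l)^{2q}\le C\zeta^qy^{-2q}.
\]
Let $\mathcal M=b_n\{\sup_t|P(t)\varepsilon|-d_n\}$. Then $\mathcal M\le x$ implies $\max_{\mathcal G}S\le0$. For large $n$, $\sup S\le y$ implies $\mathcal M\le x+2y$. Letting $\zeta\to0$ gives
\[
\limsup_n\Pr(\mathcal M\le x)\le\exp(-e^{-x})\le\liminf_n\Pr(\mathcal M\le x+2y).
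\]
Since $x$ and $y$ are arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By passing to subsequences, we may assume that the convergences in the conditions hold almost surely, with (C.2) restricted to boxes with rational vertices. We argue conditionally on $\mathcal D_n$. Bounded convergence then removes the conditioning.

Given $\mathcal D_n$, the variables
\begin{equation}
E_i=-\log\frac{1-F(Y_i\mid X_i,T_i)}{1-F(\omega_i\mid X_i,T_i)}=\frac{W_i}{\gamma_i}-\log\frac{\mathcal L(Y_i;X_i,T_i)}{\mathcal L(\omega_i;X_i,T_i)}\label{exp}
\end{equation}
of the exceedances are independent and standard exponential. For the other indices, introduce independent copies. Put $\varepsilon_i=1-E_i$ for ML and $\varepsilon_i=-(\log E_i+c_E)/\varsigma$ for LS. Both laws are standardized and log-concave.

Let $H(t)$ be the $n\times r$ matrix with rows $l_i(t)^\top$ for the exceedances and zero rows otherwise. Then $P(t)=H(t)V(t)^{-1}H(t)^\top$ satisfies (P.1), with $\lambda=\lambda_n$.

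\step{1} We verify (P.2). Fix $t$. A linear change of covariates, with the corresponding change of $A$, leaves the projections and the statistic unchanged. So does multiplying $A$ on the left by an invertible matrix. We may therefore assume that $\Sigma_n(t)=I_p$ and $AA^\top=I_r$. Put $u_i=(T_i-t)/h$.

Consider a bounded family of functions $f$ supported in $[-3,3]^q$ that is uniformly Riemann integrable. This means that the gap between the upper and lower Darboux sums tends to zero uniformly with the mesh. Bracketing by step functions and using (C.2), we get
\begin{equation}
\sum_if(u_i)X_iX_i^\top=\Big(\int f\Big)I_p+o(1)\label{riem}
\end{equation}
in operator norm, uniformly in $f$ and $t$. Such families are closed under products.

Let $\phi$ be $K$ times a fixed polynomial. The translates $\phi(\cdot-u)$ and the quotients $\{\phi(\cdot-u)-\phi\}/|u|$, $0<|u|_\infty\le2$, form such a family. Indeed, the quotients are bounded, and they are uniformly Lipschitz for $|u|\ge u_0$. For $|u|<u_0$, they are averages of directional derivatives of $\phi$. They are thus equicontinuous outside the $2u_0$-neighborhood of the exceptional set in (C.1), and the volume of this neighborhood within $[-4,4]^q$ vanishes with $u_0$.

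With $u=(s-t)/h$, \eqref{riem} gives $G(s)=S_K\otimes I_p+o(1)$. It also gives $G(s)-G(t)=o(1)|u|$, because the quotients integrate to zero. Let $X[f]$ be the matrix with rows $f(u_i)X_i^\top$ for the exceedances and zero rows otherwise. Put $N=H(s)-H(t)$. Then
\begin{align*}
H(s)&=X[K^*(\cdot-u)]A^\top+o(1),\\
N&=X[K^*(\cdot-u)-K^*]A^\top+o(1)|u| .
\end{align*}
A second use of \eqref{riem} gives $V(s)=\nu I_r+o(1)$ and
\begin{align*}
N^\top N&=2\nu\{1-\mathcal K(u)\}I_r+o(1)|u|^2,\\
H(s)^\top N&=\nu\{1-\mathcal K(u)\}I_r+o(1)|u| .
\end{align*}
Consequently,
\[
H(t)^\top\{I-P(s)\}H(t)=N^\top\{I-P(s)\}N=\nu\{1-\mathcal K(u)^2\}I_r+o(1)|u|^2 .
\]
Together with $V(t)=\nu I_r+o(1)$, this proves (P.2).

The same normalization shows that $P_{ii}(t)\le C\bar\lambda_n(t)$. Hence (C.4) implies $\Upsilon_n\to0$ for both estimators. By Theorem \ref{t1} and $b_n\asymp\sqrt L$, it remains to prove that
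\begin{gather}
\sup_t\big|V(t)^{-1/2}[A\{\widehat\theta(t)-\bar\theta(t)\}-\varsigma H(t)^\top\varepsilon]\big|=o_P(L^{-1/2}),\label{lin}\\
|V(t)^{-1/2}A\{\bar\theta(t)-\theta(t)\}|\le C\sqrt{k_n(t)}\,\delta_n(t).\label{bb}
\end{gather}

\step{2} Consider LS. By \eqref{exp} and (C.3),
\[
-\log W_i-c_E=X_i^\top\theta(T_i)+\varsigma\varepsilon_i+\rho_i,
\]
where the $\rho_i$ are independent and $|\rho_i|\le2\delta_n(t)$ for $i\in\mathcal N(t)$. Set $\rho_i=0$ for indices that lie in no $\mathcal N(t)$. The estimator reproduces the polynomial $\theta_t$, and $\|V(t)^{-1/2}H(t)^\top\|=1$. This gives \eqref{bb}.

The norm in \eqref{lin} equals $|P(t)(\rho-E\rho)|$. Apply Hoeffding's inequality over a $1/2$-net of the unit sphere in the range of $P(t)$, and over a grid in $t$ of mesh $n^{-3}$. Together with \eqref{D}, this bounds the supremum by $C\sqrt{r+L}\sup_t\delta_n(t)$ with probability tending to one. Now (C.4) gives \eqref{lin}.

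\step{3} Consider ML. We use the following elementary fact. Suppose that a smooth convex function $f$ has Hessian at least $I/2$ on a ball about $w_0$ of radius greater than $2|\nabla f(w_0)|$. Then $f$ has a unique minimizer, which lies within $2|\nabla f(w_0)|$ of $w_0$.

Fix $t$ and omit $t$ and $n$ from the notation. Put $x_i=G^{-1/2}X_i(t)$ and $\delta'=\delta\sqrt{\bar\lambda k}$. Then $\sum_iK_ix_ix_i^\top=I$ and $|x_i|^2\le C\bar\lambda$. Taking the trace in (C.2) shows that $\bar\lambda k\ge1$, so $\delta\le\delta'\to0$.

Let $\beta^*$ be the coefficient vector of $\theta_t$. By \eqref{exp} and (C.3),
\[
\exp(X_i(t)^\top\beta^*)W_i=E_i+O(\delta)(1+E_i).
\]
In the coordinates $G^{1/2}(\beta-\beta^*)$, the expected criterion has gradient of length at most $C\sqrt k\,\delta$ at zero. Its Hessian is at least $I/2$ on the ball of radius $c/\sqrt{\bar\lambda}$. Its minimizer therefore satisfies $|G^{1/2}(\bar\beta-\beta^*)|\le C\sqrt k\,\delta$. By Step 1, $\|V^{-1/2}(A,0)G^{-1/2}\|\le C$, and \eqref{bb} follows.

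We can now write $\exp(X_i(t)^\top\bar\beta)W_i=E_i+\rho_i$, where the $\rho_i$ are independent and
\[
|\rho_i|\le C\delta'(1+E_i),\qquad\sum_iK_ix_iE\rho_i=0 .
\]
The last identity is the first-order condition for $\bar\beta$. In the coordinates $w=G^{1/2}(\beta-\bar\beta)$, the criterion is, up to a constant,
\[
f(w)=\sum_iK_i\{(E_i+\rho_i)e^{x_i^\top w}-x_i^\top w\}.
\]
Put $w_0=\sum_iK_ix_i\varepsilon_i$ and $y_i=x_i^\top w_0$. For any fixed $C'$, the following bounds hold with probability at least $1-n^{-C'}$:
\begin{gather*}
\max_i|y_i|+\Big\|\sum_iK_i\varepsilon_ix_ix_i^\top\Big\|\le C\sqrt{\bar\lambda L},\\
|w_0|\le C\sqrt{p+L},\qquad\Big|\sum_iK_ix_i\rho_i\Big|\le C\delta'\sqrt{p+L}.
\end{gather*}
The matrix bound is the subexponential matrix Bernstein inequality (Tropp 2012, Theorem 6.2), with scale and variance parameters both $O(\bar\lambda)$. The others follow from the scalar Bernstein inequality, a $1/2$-net of the unit sphere, and $\bar\lambda(p+L)\to0$.

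By the choice of $w_0$,
\begin{align*}
\nabla f(w_0)={}&-\sum_iK_i\varepsilon_ix_ix_i^\top w_0+\sum_iK_ix_iE_i(e^{y_i}-1-y_i)\\
&+\sum_iK_ix_i\rho_i+\sum_iK_ix_i\rho_i(e^{y_i}-1).
\end{align*}
On the above event, $\sum_iK_i(1+E_i)x_ix_i^\top\preceq3I$. By the Cauchy--Schwarz inequality, the second and fourth sums have lengths at most $C\max_i|y_i|\,|w_0|$ and $C\delta'|w_0|$. Thus (C.4) gives
\[
|\nabla f(w_0)|\le C\big(\sqrt{\bar\lambda L}+\delta'\big)\sqrt{p+L}=o(L^{-1/2}).
\]
The Hessian of $f$ is $I+o(1)$ on the unit ball about $w_0$. Hence the minimizer is $w_0+o(L^{-1/2})$. Since $(A,0)G^{-1/2}w_0=H^\top\varepsilon$, a union bound proves \eqref{lin} on a grid of mesh $n^{-6}$.

For $s$ within one mesh of a grid point $t$, express the fitted polynomials in the basis centered at $t$. The criteria at $s$ and $t$ then differ only through their weights, each by $O(|s-t|/h)$, and only indices in $\mathcal N(t)$ occur. On the event $\max_iE_i\le n$, the gradients and Hessians on the balls used above change by $O(n^{-3})$. By the elementary fact, so do the minimizers. Moving the evaluation point from $t$ to $s$, and replacing $V(t)$ and $H(t)$ by $V(s)$ and $H(s)$, changes the norm in \eqref{lin} by $O(1/n)$. This proves \eqref{lin}.
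\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Fix $t$ and a box $B'\subset[-5,5]^q$. The summands in (C.2) are independent, positive semidefinite, and of norm at most $\lambda_n^*(t)$. Their sum has mean $\mathrm{vol}(B')I_p+o(1)$. Taking traces shows that $p=O(n)$.

By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), a deviation of fixed size has probability at most $2p\exp\{-c/\lambda_n^*(t)\}$. This is smaller than any power of $n$, so the convergence is uniform over a grid of mesh $h/n$.

For general $t$, take a nearest grid point $t_0$. Then $t_0+hB'\subset t+hB\subset t_0+hB''$ for fixed boxes $B',B''$ with volumes arbitrarily close to that of $B$. Also $\Sigma_n(t)$ lies between $\{1\pm o(1)\}\Sigma_n(t_0)$. This proves (C.2).

The bound on $\bar\lambda_n(t)$ is immediate. The bound on $k_n(t)$ follows from (C.2) in the intercept coordinate. The bound on $\lambda_n$ follows from Step 1 of the proof of Theorem \ref{t2}.
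\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\step{1} Here $\theta=\bar\theta=0$ and $\delta_n\equiv0$. Put $\Sigma_n(t)=3^{-q}kI_p$. By Proposition \ref{p1} for the intercept alone, the number of exceedances in $t+hB$ is $3^{-q}k\{\mathrm{vol}(B)+o_P(1)\}$ uniformly.

As $t$ varies, only $n^{O(1)}$ index sets occur, and they are independent of the signs. For $j$ independent isotropic subgaussian rows in $\R^p$, all singular values lie within $C\sqrt p+y$ of $\sqrt j$ with probability at least $1-2e^{-cy^2}$ (Vershynin 2012, Theorem 5.39). Since $k\gg p+L$, (C.2) follows.

We again condition on $\mathcal D_n$. Step 1 of the proof of Theorem \ref{t2} gives (P.1) and (P.2). Since $|X_i|^2=p$ and $\tr P(t)=p$, we have $\lambda_n\asymp p/k$ and $\Upsilon_n\asymp1$, with nonrandom constants. Moreover, $M_n(\theta)=\sup_t|P(t)\varepsilon|$ exactly.

Let $\mathbf p=(P_{ii}(t))_i$. Because of the intercept, the vector $(K_i(t))_i$ lies in the range of $P(t)$. By \eqref{riem},
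\[
\sum_iK_iP_{ii}=\tr\Big\{\Big(\sum_iK_i^2X_iX_i^\top\Big)^{-1}\sum_iK_i^3X_iX_i^\top\Big\}\asymp p .
\]
Hence
\[
|\mathbf p|^2\ge|P\mathbf p|^2\ge\Big(\sum_iK_iP_{ii}\Big)^2\Big/\sum_iK_i^2\ge cp^2/k\ge cr\lambda .
\]
For $y\sim N(0,P)$ we have $E\sum_iy_i^4=3|\mathbf p|^2$ and
\[
E\Big(\sum_iy_i^3\Big)^2=9|P\mathbf p|^2+6\sum_{i,j}P_{ij}^3\ge9|P\mathbf p|^2,
\]
by the Schur product theorem. Thus \eqref{hom} and \eqref{ups} give $\int(J_4+J_3^2)\,d\Pi_t\ge c$.

\step{2} Take $\mathcal A_t=\{|a|_\infty\le\lambda^{1/12},\ J_4+|J_3|\le C_2\}$, which is a symmetric set. By \eqref{mom}, $\Pi_t(\mathcal A_t^c)\le C/C_2^2+o(1)$. On $\mathcal A_t$,
\[
\Delta=\kappa_3J_3/6+\kappa_4J_4/24+o(1).
\]
In particular $\Delta$ is bounded there, so Lemma \ref{l3} applies. The Gumbel law has $\kappa_3>0$ and $\kappa_4>0$. By symmetry, $\cosh y\ge1+y^2/2$, and the Cauchy--Schwarz inequality,
\[
I_t\ge\int_{\mathcal A_t}\Big(1+\frac{\kappa_4J_4}{24}+\frac{\kappa_3^2J_3^2}{72}\Big)d\Pi_t-o(1)\ge1+c-\frac C{C_2}-o(1).
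\]
Choose $C_2$ large, so that $\liminf_n\bar I\ge1+c/2$. If $M_n(\theta)\le v$, then no $\mathcal C_t$ occurs. The theorem follows from Lemma \ref{l3}(ii) by letting $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Part (i) follows directly from Theorem \ref{t2}. For (ii), Lemma \ref{l1} gives $d_n^2-r\sim b_nd_n\asymp L+\sqrt{rL}$. Given $\mathcal D_n$, choose $t$ such that $\mu=\varsigma^{-1}V(t)^{-1/2}\{A\theta(t)-\eta(t)\}$ satisfies $|\mu|^2\ge(1+c/2)(d_n^2-r)$. By \eqref{lin} and \eqref{bb},
\[
M_n(\eta)\ge|\mu+V(t)^{-1/2}H(t)^\top\varepsilon|-o_P(1/b_n).
\]
The square of the norm on the right has mean $|\mu|^2+r$ and variance at most $C(|\mu|^2+r)=o(|\mu|^4)$. This mean exceeds $(c_n+1/b_n)^2=d_n^2+O(d_n/b_n)$ by at least a fixed multiple of $|\mu|^2$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{agg} Arratia, R., Goldstein, L., and Gordon, L. (1989). ``Two moments suffice for Poisson approximations: the Chen--Stein method''. {\it Ann. Probab.} {\bf17}, 9--25.
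\bibitem{bg} Bobkov, S. G., and G\"otze, F. (1999). ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities''. {\it J. Funct. Anal.} {\bf163}, 1--28.
\bibitem{cjh} Chang, X., Jiang, Y., and Hu, Q. (2026). ``Riemannian simultaneous inference for tangent vector field regression''. arXiv:2609.21910.
\bibitem{ch} Chatterjee, S. (2009). ``Fluctuations of eigenvalues and second order Poincar\'e inequalities''. {\it Probab. Theory Related Fields} {\bf143}, 1--40.
\bibitem{dz} de Haan, L., and Zhou, C. (2021). ``Trends in extreme value indices''. {\it J. Amer. Statist. Assoc.} {\bf116}, 1265--1279.
\bibitem{fz} Fan, J., and Zhang, W. (2000). ``Simultaneous confidence bands and hypothesis testing in varying-coefficient models''. {\it Scand. J. Statist.} {\bf27}, 715--731.
\bibitem{fls} Fang, X., Liu, S.-H., and Shao, Q.-M. (2021). ``Cram\'er-type moderate deviation for quadratic forms with a fast rate''. arXiv:2111.00679.
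\bibitem{ha} Hall, P. (1982). ``On some simple estimates of an exponent of regular variation''. {\it J. R. Stat. Soc. B} {\bf44}, 37--42.
\bibitem{hi} Hill, B. M. (1975). ``A simple general approach to inference about the tail of a distribution''. {\it Ann. Statist.} {\bf3}, 1163--1174.
\bibitem{lcww} Li, J., Chen, L., Wang, W., and Wu, W. B. (2024). ``$\ell^2$ inference for change points in high-dimensional time series via a Two-Way MOSUM''. {\it Ann. Statist.} {\bf52}, 602--627.
\bibitem{lp} Li, S., and Peng, L. (2026). ``Time-varying tails: estimation, inference, and risk measurement''. arXiv:2611.06005.
\bibitem{lv} Lov\'asz, L., and Vempala, S. (2007). ``The geometry of logconcave functions and sampling algorithms''. {\it Random Structures Algorithms} {\bf30}, 307--358.
\bibitem{mjh} Ma, Y., Jiang, Y., and Huang, W. (2019). ``Tail index varying coefficient model''. {\it Comm. Statist. Theory Methods} {\bf48}, 235--256.
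\bibitem{my} Momoki, K., and Yoshida, T. (2022). ``Hypothesis testing for varying coefficient models in tail index regression''. arXiv:2205.04176.
\bibitem{mw} Mueller, C. E., and Weissler, F. B. (1982). ``Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere''. {\it J. Funct. Anal.} {\bf48}, 252--283.
\bibitem{nr} Nicolau, J., and Rodrigues, P. M. M. (2024). ``A simple but powerful tail index regression''. arXiv:2409.13531.
\bibitem{nv} Nourdin, I., and Viens, F. G. (2009). ``Density formula and concentration inequalities with Malliavin calculus''. {\it Electron. J. Probab.} {\bf14}, 2287--2309.
\bibitem{pls} Peng, L., Li, S., and Song, X. (2026). ``Neyman orthogonalized specification tests for conditional tail index models''. arXiv:2611.07219.
\bibitem{pi} Piterbarg, V. I. (1994). ``High excursions for nonstationary generalized chi-square processes''. {\it Stochastic Process. Appl.} {\bf53}, 307--337.
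\bibitem{pr} Pr\'ekopa, A. (1973). ``On logarithmic concave measures and functions''. {\it Acta Sci. Math. (Szeged)} {\bf34}, 335--343.
\bibitem{sy} Siegmund, D., and Yakir, B. (2000). ``Tail probabilities for the null distribution of scanning statistics''. {\it Bernoulli} {\bf6}, 191--213.
\bibitem{tr} Tropp, J. A. (2012). ``User-friendly tail bounds for sums of random matrices''. {\it Found. Comput. Math.} {\bf12}, 389--434.
\bibitem{ve} Vershynin, R. (2012). ``Introduction to the non-asymptotic analysis of random matrices''. In {\it Compressed Sensing}, Cambridge University Press, 210--268.
\bibitem{wt} Wang, H., and Tsai, C.-L. (2009). ``Tail index regression''. {\it J. Amer. Statist. Assoc.} {\bf104}, 1233--1240.
\bibitem{wh} Whittle, P. (1960). ``Bounds for the moments of linear and quadratic forms in independent variables''. {\it Theory Probab. Appl.} {\bf5}, 302--305.
\bibitem{wu} Wu, W. B. (2026). ``Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence''. arXiv:2612.02796.
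\bibitem{ya} Yang, T. T. (2025). ``On the rank condition of tail index regressions and a comparative study with extremal quantile regression''. arXiv:2510.01535.
\bibitem{zw} Zhou, Z., and Wu, W. B. (2010). ``Simultaneous inference of linear models with time varying coefficients''. {\it J. R. Stat. Soc. B} {\bf72}, 513--531.
\end{thebibliography}
\end{document}
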